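# Slater's condition and convergence of the dual path in penalty and barrier methods for convex semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the penalty and barrier methods of Auslender and Ramírez for convex semidefinite programs with $C^1$ data. Their primal and dual paths are known to be bounded, with optimal limit points, under Slater's condition and compactness of the optimal set. We remove Slater's condition from the primal theorem when the penalty function $\theta$ is finite at the origin. For smoothed exact penalties we also show that the smoothing error need only be bounded.

For penalties that approximate the indicator function and satisfy $t\theta'(-t)\to0$ as $t\to+\infty$, the whole dual path converges if and only if a Lagrange multiplier exists. Here the optimal set is nonempty and compact, the gradient tolerance is of the order of the penalty parameter, and Slater's condition is needed only if $\theta(0)=+\infty$. Neither the condition on $\theta$ nor the order of the tolerance can be relaxed.

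Finally, we analyze the two-parameter algorithm without assuming a constraint qualification or feasibility. We take $\theta$ strictly increasing and within a bounded distance of $\max\{0,t\}$, suitable tolerances, and a nonempty compact set of best points of least violation. The normalized multipliers then converge. Their limit yields a Lagrange multiplier, a maximal rank certificate that Slater's condition fails, or a certificate of infeasibility.

**Keywords** Semidefinite programming · Penalty and barrier methods · Dual path · Constraint qualification · Facial reduction

## 1 Introduction

We write $S^m$ for the space of real symmetric $m\times m$ matrices, with the inner product $A\cdot B=\operatorname{tr}(AB)$ and the semidefinite order $\preceq$. The eigenvalues of $A$ are $\lambda_1(A)\ge\dots\ge\lambda_m(A)$, and $A^+$ is its positive part. Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and $C^1$, and $G:\mathbb R^n\to S^m$ is $C^1$ and convex for $\preceq$. Our problem is

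$$(\mathrm P)\qquad v=\inf\{f(x)\mid x\in C\},\qquad C=\{x:\ G(x)\preceq0\}.$$

Its optimal set is $S$ and its Lagrangian is $L(x,Y)=f(x)+Y\cdot G(x)$.

Building on Auslender et al. (1997) and Auslender (1999), Auslender and Ramírez (2006) solve (P) by approximately minimizing

$$\phi_k(x)=f(x)+\alpha_k\sum_{i=1}^m\theta\big(\lambda_i(G(x))/r_k\big),\qquad r_k\to0^+ .$$

The function $\theta$ belongs to one of two classes, recalled in section 2. They take $\alpha_k=r_k$ for the class $F_1$, and $\alpha_k\to0$ with $\alpha_k/r_k\to+\infty$ for the class $F_2$. They assume that

- $(A_1)$ $S$ is nonempty and compact,
- $(A_2)$ $G(x^0)\prec0$ for some $x^0$ (Slater's condition).

Their Theorems 3.2 and 4.1 state that the iterates $x_k$ and the associated multipliers $Y_k$ are bounded, and that all their limit points are optimal. Their section 5 reaches the same conclusions, again under Slater's condition, for the two-parameter algorithm of Gonzaga and Castillo (2003). We strengthen these results in three ways.

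The first concerns the primal path. Theorem 3.1 dispenses with $(A_2)$ when $\theta(0)<+\infty$. For $\theta\in F_2$ it allows any bounded $\alpha_k$ with $\alpha_k/r_k\to+\infty$, and it covers infeasible problems when $\theta(t)-t$ is bounded below. If $\alpha_k\to0$ and (P) is feasible, this is a routine epi-convergence argument (cf. Rockafellar and Wets 1998, chapter 7). The new case is that of a smoothing error that does not vanish, and this case does occur in the two-parameter algorithm. Boundedness of $\alpha_k$ is also necessary when $\theta'>0$ (Proposition 3.1).

The second concerns convergence of the whole dual path for $\theta\in F_1$. With scalar constraints, convergence to a particular multiplier, the $\theta^*$-center, goes back to Auslender et al. (1997). Alvarez et al. (2012) extended it to inexact iterates under Slater's condition. In semidefinite programming, convergence is known for the logarithmic barrier with analytic data (Graña Drummond and Peterzil 2002), for the exponential penalty with linear data (Ferreira et al. 2009), and for a class of spectral penalties with affine $G$ (López and Ramírez 2010). To our knowledge, the results for general convex data need $\theta$ to be bounded below. We show that the exact condition is the weaker one

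$$(\mathrm R)\qquad \lim_{t\to+\infty}t\,\theta'(-t)=0 .$$

Under (R), with a gradient tolerance $O(r_k)$, the sequence $\{Y_k\}$ converges as soon as $(A_1)$ holds and a multiplier exists. Slater's condition is needed only if $\theta(0)=+\infty$, and compactness can be dropped at the price of a smaller tolerance (Theorem 4.1). If (R) fails, the exact dual path diverges on a $C^\infty$ problem satisfying $(A_1)$ and $(A_2)$. The order $O(r_k)$ is sharp as well (Theorem 4.2). The positive result adapts the monotonicity argument of McLinden (1980). The counterexamples are in the spirit of the oscillating primal paths of Gilbert et al. (2005) and Bolte and Pauwels (2022).

The third concerns the two-parameter algorithm, whose updating rule we leave unchanged. Under the assumptions on $\theta$ and on the tolerances given in section 5, and with only a compactness assumption on the problem, its normalized multipliers converge (Theorem 5.1). The limit gives a Lagrange multiplier, a certificate of infeasibility, or a maximal rank certificate for the first step of the facial reduction of Borwein and Wolkowicz (1981). For linear conic programs such certificates can be read from the central path of a self-dual embedding (Permenter et al. 2017). Least violation results for augmented Lagrangian methods are due to Chiche and Gilbert (2016) and Dai and Zhang (2023).

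We do not claim convergence of the whole primal path. For $\theta\in F_2$, we prove convergence of the dual path only for the two-parameter algorithm.

Section 2 collects the tools. Sections 3 and 4 treat the primal and the dual path, and section 5 treats the two-parameter algorithm.

## 2 Preliminaries

### 2.1 Penalty functions

All functions $\theta$ considered here are lsc, convex and nondecreasing. They have domain $]-\infty,\omega[$ with $\omega\in[0,+\infty]$, are $C^1$ on it, and tend to $+\infty$ at $\omega$. With $\theta_\infty$ denoting the recession function, the two classes are

$$F_1:\ \ \theta_\infty(1)=+\infty,\ \ \theta_\infty(-1)=0;\qquad\quad F_2:\ \ \omega=+\infty,\ \ \theta_\infty(1)=1,\ \ \lim_{t\to-\infty}\theta(t)=0 .$$

Thus $\theta_\infty$ is the indicator function of $\mathbb R_-$ in the first case, and $\theta_\infty(u)=u^+$ in the second. Recall that

$$u_k\to u,\ \ r_k\to0^+\quad\Longrightarrow\quad\liminf r_k\theta(u_k/r_k)\ge\theta_\infty(u).\tag{2.1}$$

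We set $\rho(t)=\theta'(-t)$ for $t>-\omega$. This function is continuous and nonincreasing. It tends to $0$ at $+\infty$, and to $\theta_\infty(1)$ as $t\downarrow-\omega$.

Condition (R) reads $t\rho(t)\to0$. It holds whenever $\theta$ is bounded below, because $t\rho(t)\le2\int_{t/2}^t\rho$. It therefore holds on all of $F_2$, and for $e^u$, $u/(1-u)$ and $-1/u$. It also holds for the barrier $-\log\log(1-u)$, $u<0$, which is unbounded below. It fails for $-\log(-u)$ and $-\log(1-u)$.

The conjugate $\theta^*$ is strictly convex on its domain, since $\theta$ is differentiable wherever it is finite. Moreover $-t\in\partial\theta^*(\rho(t))$.

### 2.2 Spectral functions

Put $\Psi_g(A)=\sum_ig(\lambda_i(A))$. The function $\Psi_\theta$ is lsc, convex and isotone, and it is $C^1$ on its open domain. Its gradient at $A$ is obtained by applying $\theta'$ to the eigenvalues of $A$ (Auslender and Ramírez 2006, Proposition 2.3). Its conjugate is $\Psi_{\theta^*}$ (Lewis 1996). If $g$ is continuous and strictly convex on an interval, then $\Psi_g$ is continuous and strictly convex on the matrices with spectrum in that interval (see Carlen 2010).

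For $\theta\in F_2$ we have $0\preceq\nabla\Psi_\theta\preceq I$, and hence

$$\Psi_\theta(A+D)\le\Psi_\theta(A)+\operatorname{tr}D^+ .\tag{2.2}$$

For $\theta\in F_1$, (2.2) holds when $D\preceq0$.

### 2.3 An interpolation lemma

All our counterexamples come from the following construction.

**Lemma 2.1** *Let $w_k,q_k>0$ and $a_k,b_k\in\mathbb R$, $k\ge1$, satisfy*

$$w_{k+1}\le w_k/8,\qquad q_{k+1}\le q_k/8,\qquad |a_k|,|b_k|\le q_kw_k/32 .$$

*There is a convex $C^1$ function $\psi:\mathbb R^2\to\mathbb R_+$ such that*

$$\psi(0,w_k)=q_kw_k/2+b_k,\qquad\nabla\psi(0,w_k)=(a_k,q_k),$$

*and such that, for $|s|\le1$, $\psi(s,w)=0$ if and only if $w\le0$. If $q_k\le w_k^k$ for all $k$, then $\psi$ is $C^\infty$.*

*Proof* Define the affine functions

$$\ell_j(s,w)=q_j(w-w_j/2)+a_js+b_j,\qquad h_j=(\ell_j-\ell_{j+1})/(q_jw_j).$$

For $|s|\le1$, $h_j(s,w)$ differs from $(1-q_{j+1}/q_j)\,w/w_j-1/2$ by at most $1/8$. Hence $h_j\ge1/4$ if $w\ge w_j$, and $h_j\le-1/4$ if $w\le w_j/8$.

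Take a convex $C^\infty$ function $\varphi\ge0$ with $\varphi(u)=u^+$ for $|u|\ge1/4$, and set

$$\psi=\sum_jq_jw_j\,\varphi(h_j).$$

The series converges locally uniformly. For $N\ge1$, the derivatives of order $N$ of its $j$th term are $O(q_jw_j^{1-N})$. This gives the stated smoothness, and the description of the zeros follows from the bounds on $h_j$.

At $(0,w_k)$, the terms with $j<k$ vanish to first order, and those with $j\ge k$ agree to first order with $\ell_j-\ell_{j+1}$. The sum telescopes to $\ell_k$. □

Any two positive sequences tending to $0$ satisfy the first two conditions of the lemma along a common subsequence.

## 3 Penalty and barrier methods: the primal path

Let $r_k\to0^+$ and $\alpha_k>0$, and put $\beta_k=\alpha_k/r_k$. The function to be minimized is $\phi_k=f+\alpha_k\Psi_\theta(G(\cdot)/r_k)$. The stopping rule of Auslender and Ramírez asks for points $x_k\in\operatorname{dom}\phi_k$ such that

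$$\|\eta_k\|\,(1+\|x_k\|)\to0,\qquad\text{where }\eta_k=\nabla\phi_k(x_k).\tag{3.1}$$

To include infeasible problems we introduce the convex function $p(x)=\operatorname{tr}G(x)^+$, and we set

$$p^*=\inf p,\qquad\hat C=\operatorname{argmin}p,\qquad\hat v=\inf_{\hat C}f,\qquad\hat S=\operatorname{argmin}_{\hat C}f .$$

Thus $\hat S$ is the set of best points of least violation. If $C\ne\emptyset$, then $p^*=0$, $\hat C=C$, $\hat v=v$ and $\hat S=S$.

We work under one of two hypotheses.

- $(H_1)$ $\theta\in F_1$, $\beta_k=1$, $C\neq\emptyset$, and either $\omega>0$ or $(A_2)$ holds.
- $(H_2)$ $\theta\in F_2$, $\beta_k\to+\infty$, $\{\alpha_k\}$ is bounded, and either $C\ne\emptyset$ or $\theta(t)-t$ is bounded below.

When $\omega=0$, condition $(A_2)$ merely says that $\phi_k$ is not identically $+\infty$.

**Theorem 3.1** *Assume $(H_1)$ or $(H_2)$, let $\hat S\ne\emptyset$, and let $\{x_k\}$ satisfy (3.1). Then every limit point of $\{x_k\}$ lies in $\hat S$. If $\hat S$ is compact, then $\{x_k\}$ is bounded, and $\operatorname{argmin}\phi_k$ is nonempty and compact for large $k$.*

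*Proof* Fix $z\in\hat S$. Given $x'\in\mathbb R^n$ and $0<r\le r'$, let $z_r=z+(r/r')(x'-z)$. By convexity of $G$,

$$\frac{G(z_r)}r\preceq\frac{G(x')}{r'}+\Big(\frac1r-\frac1{r'}\Big)G(z).$$

Isotonicity and (2.2) then give

$$\Psi_\theta\Big(\frac{G(z_r)}r\Big)-\frac{p^*}r\le\Psi_\theta\Big(\frac{G(x')}{r'}\Big)-\frac{p^*}{r'} .\tag{3.2}$$

In other words, any value of the shifted penalty can be matched near $z$ once $r$ is small.

We now define functions $\Pi_k$, equal to $\phi_k-f$ up to additive constants, with two properties:

- (i) If $u_k\to u$ along a subsequence, then $\liminf\Pi_k(u_k)\ge0$, and $\Pi_k(u_k)\to+\infty$ when $u\notin\hat C$.
- (ii) There are points $z_k\to z$ with $\limsup\Pi_k(z_k)\le0$.

Under $(H_1)$, take $\Pi_k=r_k\Psi_\theta(G/r_k)$. Property (i) follows from (2.1). For (ii), use (3.2) with $r'=1$, choosing $x'=z$ if $\omega>0$ and $x'=x^0$ otherwise.

Under $(H_2)$, let

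$$\kappa=\inf_{x\in\mathbb R^n,\ r>0}\Big\{\Psi_\theta\Big(\frac{G(x)}r\Big)-\frac{p^*}r\Big\}.$$

If $C\ne\emptyset$, then $\kappa\ge0$ because $\theta\ge0$. Otherwise $\theta(t)\ge t^+-c$ for some $c$, and $\kappa\ge-mc$. So $\kappa$ is finite, and we take

$$\Pi_k=\alpha_k\Big[\Psi_\theta\Big(\frac G{r_k}\Big)-\frac{p^*}{r_k}-\kappa\Big]=\beta_k\Big[r_k\Psi_\theta\Big(\frac G{r_k}\Big)-p^*-r_k\kappa\Big]\ge0 .$$

If $u_k\to u$, the last bracket at $u_k$ has lower limit at least $p(u)-p^*$, by (2.1). Since $\beta_k\to+\infty$, property (i) follows.

For (ii), choose pairs $(x^j,r^j)$ that attain $\kappa$ to within $1/j$. Let $j(k)\to\infty$ so slowly that, for large $k$, we have $r_k\le r^{j(k)}$, and

$$z_k:=z+\big(r_k/r^{j(k)}\big)\big(x^{j(k)}-z\big)\to z .$$

By (3.2), $\Pi_k(z_k)\le\alpha_k/j(k)$. This tends to $0$ because $\{\alpha_k\}$ is bounded.

Put $g_k=f+\Pi_k$. Call a sequence or subsequence $\{u_k\}$ *minimizing* if $\limsup g_k(u_k)\le\hat v$. By (i), its limit points lie in $\hat S$. The sequence $\{z_k\}$ is minimizing by (ii). So is $\{x_k\}$, because $g_k(x_k)\le g_k(z_k)+\langle\eta_k,x_k-z_k\rangle$. This proves the first assertion.

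Suppose that a minimizing subsequence satisfies $\|u_k\|\to\infty$, and let $R>0$. By convexity, the points of $[z_k,u_k]$ at distance $R$ from $z_k$ also form a minimizing subsequence. Hence $\hat S$ contains a point at distance $R$ from $z$. As $R$ is arbitrary, $\hat S$ is unbounded.

Consequently, if $\hat S$ is compact, every minimizing subsequence is bounded. In particular $\{x_k\}$ is bounded, and so are the closed level sets $\{g_k\le g_k(z_k)\}$ for large $k$. □

The bound on $\alpha_k$ in $(H_2)$ is sharp.

**Proposition 3.1** *Let $\theta\in F_2$ with $\theta'>0$, let $r_k\to0^+$, and let $\{\alpha_k\}$ be unbounded. There is a problem with $n=m=2$ and a unique solution for which exact minimizers of $\phi_k$ converge, along a subsequence, to a point that is not optimal.*

*Proof* Pass to a subsequence with $\alpha_k\to+\infty$. Choose $t_k\to+\infty$ so slowly that $w_k:=r_kt_k\to0$ and $\alpha_kt_k\rho(t_k)\ge32$ for large $k$. Let $q_k>0$ solve

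$$q_k\,\theta'(q_kt_k/2)=\rho(t_k).$$

Then $q_k\le\rho(t_k)/\theta'(0)\to0$. Put $a_k=q_k/(\beta_k\rho(t_k))$, so that $a_k\le q_kw_k/32$. After a further extraction, Lemma 2.1 with $b_k=0$ provides a function $\psi$. Consider

$$f(s,w)=\tfrac12(s-1)^2,\qquad G(s,w)=\operatorname{diag}\big(\psi(s,w),-w\big).$$

The unique solution is $(1,0)$. At the point $(0,w_k)$ we have $\psi/r_k=q_kt_k/2$, and therefore

$$\nabla\phi_k(0,w_k)=(-1,0)+\beta_k\theta'(q_kt_k/2)\,(a_k,q_k)-\beta_k\rho(t_k)\,(0,1)=0 .$$

Thus $(0,w_k)$ minimizes $\phi_k$, and these points converge to $(0,0)$. □

## 4 Duality results

When $v$ is finite, the set of Lagrange multipliers is

$$T=\{Y\succeq0:\ L(x,Y)\ge v\ \text{ for all }x\}.$$

If $T$ is nonempty, it is the optimal set of the Lagrangian dual of (P). Without $(A_2)$ it may be empty or unbounded.

With orthonormal eigenvectors $e_i^k$ of $G(x_k)$, we write

$$B_k=-\frac{G(x_k)}{r_k}=\sum_it_i^k\,e_i^k(e_i^k)^t,\qquad W_k=\sum_i\rho(t_i^k)\,e_i^k(e_i^k)^t,\qquad Y_k=\beta_kW_k .$$

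The $Y_k$ are the multipliers of Auslender and Ramírez, and $\eta_k=\nabla_xL(x_k,Y_k)$. Since $L(\cdot,Y_k)$ is convex,

$$L(x_k,Y_k)\le L(z,Y_k)+\langle\eta_k,x_k-z\rangle\qquad\forall z\in\mathbb R^n .\tag{4.1}$$

For $Y\in T$, subtracting the inequality $L(x_k,Y)\ge v$ gives

$$(Y_k-Y)\cdot G(x_k)\le f(z)-v+Y_k\cdot G(z)+\langle\eta_k,x_k-z\rangle .\tag{4.2}$$

If $T\neq\emptyset$, let $\nu$ be the largest rank of an element of $T$, and put

$$\Xi(Y)=\sum_{i=1}^{\nu}\theta^*(\lambda_i(Y)).$$

When $\theta$ is bounded below, $\Xi$ and $\Psi_{\theta^*}$ differ on $T$ by a constant. Otherwise $\Psi_{\theta^*}$ may be $+\infty$ on all of $T$.

**Theorem 4.1** *Assume $(H_1)$ and (R), and let $\{x_k\}$ satisfy (3.1). Suppose that one of the following holds:*

- *(a) $S$ is nonempty and compact, and $\|\eta_k\|=O(r_k)$;*
- *(b) $S$ and $T$ are nonempty, and $\|\eta_k\|(1+\|x_k\|)=o(r_k)$.*

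*If $T\neq\emptyset$, then $\Xi$ has a unique minimizer on $T$, and the whole sequence $\{Y_k\}$ converges to it. If $T=\emptyset$, then $\|Y_k\|\to+\infty$.*

*Proof* Recall that $Y_k=W_k$ under $(H_1)$.

*Step 1: limit points of $\{Y_k\}$ lie in $T$.* Let $Y_k\to\bar Y$ along a subsequence. Since $\rho$ tends to $+\infty$ at $-\omega$, there is $t_0>-\omega$ with $t_i^k\ge t_0$ along this subsequence. By (R), $t\rho(t)$ is bounded on $[t_0,+\infty[$. Hence

$$Y_k\cdot G(x_k)=-r_k\sum_it_i^k\rho(t_i^k)\to0 .$$

Moreover $\liminf f(x_k)\ge v$. In case (a) this follows from Theorem 3.1. In case (b), any $Y\in T$ gives

$$f(x_k)\ge v-Y\cdot G(x_k)\ge v-r_k|t_0|\operatorname{tr}Y .$$

Passing to the limit in (4.1), we get $L(z,\bar Y)\ge v$ for all $z$, that is, $\bar Y\in T$. This also proves the last assertion of the theorem. From now on $T\ne\emptyset$.

*Step 2: the main inequality.* We apply (4.2) with $z\in S$. In case (b) we keep $z$ fixed. In case (a) we let $z$ be the projection of $x_k$ on $S$, so that $\|x_k-z\|\to0$ by Theorem 3.1. In both cases the right-hand side is at most $o(r_k)$. Therefore

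$$\limsup_{k\to\infty}\ B_k\cdot(Y-Y_k)\le0\qquad\forall Y\in T.\tag{4.3}$$

*Step 3: $\{Y_k\}$ is bounded.* Fix $Y\in T$, and suppose first that $\omega>0$. Define

$$h(t)=-t\rho(t)\quad(t\ge0),\qquad h(t)=|t|\big(\rho(t)-\lambda_1(Y)\big)\quad(-\omega<t<0).$$

Then $B_k\cdot(Y-Y_k)\ge\sum_ih(t_i^k)$. The function $h$ is continuous, tends to $0$ at $+\infty$, and tends to $+\infty$ at $-\omega$. In particular it is bounded below. By (4.3), each $h(t_i^k)$ is then bounded above. So $t_i^k\ge t_0$ for some $t_0>-\omega$, and $\{Y_k\}$ is bounded.

Suppose now that $\omega=0$. Then $G(x_k)\prec0$, and $G(x^0)\preceq-\delta I$ for some $\delta>0$. With $c=\sup_{t\ge1}t\rho(t)$, we have $t\rho(t)\le\rho(t)+c$ for all $t>0$. Taking $z=x^0$ in (4.2), we obtain

$$-r_k(\operatorname{tr}Y_k+mc)\le f(x^0)-v-\delta\operatorname{tr}Y_k+o(1).$$

Again $\{Y_k\}$ is bounded.

*Step 4: identification of the limit.* Let $\bar Y$ be a limit point of $\{Y_k\}$. Along a suitable subsequence, $Y_k\to\bar Y$, $e_i^k\to e_i$, and $t_i^k\to t_i\in\,]-\omega,+\infty]$. Let

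$$J=\{i:\ t_i<+\infty\},\qquad V=\operatorname{span}\{e_i:\ i\in J\},\qquad y_i=\rho(t_i)\quad(i\in J).$$

Then $\bar Y=\sum_{i\in J}y_ie_ie_i^t$. For $i\notin J$, condition (R) gives $t_i^k\rho(t_i^k)\to0$. Hence, for every $Y\in T$,

$$B_k\cdot(Y-Y_k)=\sum_{i\in J}t_i\,(e_i^tYe_i-y_i)+\sum_{i\notin J}t_i^k\,(e_i^k)^tYe_i^k+o(1).$$

The terms of the second sum are eventually nonnegative, and their coefficients $t_i^k$ tend to $+\infty$. So (4.3) forces

$$\operatorname{Im}Y\subseteq V,\qquad\sum_{i\in J}t_i\,(e_i^tYe_i-y_i)\le0 .\tag{4.4}$$

Let $(y'_j,e'_j)_{j\in J}$ be eigenvalues and orthonormal eigenvectors of the restriction of $Y$ to $V$. The matrix with entries $c_{ij}=\langle e_i,e'_j\rangle^2$ is doubly stochastic, and $e_i^tYe_i=\sum_jc_{ij}y'_j$. By (4.4),

$$\sum_{j\in J}\theta^*(y'_j)-\sum_{i\in J}\theta^*(y_i)\ \ge\ \sum_{i,j\in J}c_{ij}\big[\theta^*(y'_j)-\theta^*(y_i)+t_i(y'_j-y_i)\big],$$

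where terms with $c_{ij}=0$ are omitted. Since $-t_i\in\partial\theta^*(y_i)$ and $\theta^*$ is strictly convex, each bracket is nonnegative and vanishes only if $y'_j=y_i$. On the other hand,

$$\|Y-\bar Y\|^2=\sum_{i,j}c_{ij}(y'_j-y_i)^2 .$$

Therefore $\sum_j\theta^*(y'_j)>\sum_i\theta^*(y_i)$ unless $Y=\bar Y$.

By (4.4), $|J|\ge\nu$. If $|J|=\nu$, these two sums are $\Xi(Y)$ and $\Xi(\bar Y)$. If $|J|>\nu$, then $y_i=0$ for some $i\in J$, because $\bar Y\in T$. In that case $\theta^*(0)$ is finite, and the sums differ from $\Xi(Y)$ and $\Xi(\bar Y)$ by the same constant $(|J|-\nu)\theta^*(0)$.

Thus every limit point of the bounded sequence $\{Y_k\}$ is the unique minimizer of $\Xi$ on $T$. □

*Remark 4.1* In case (b) the function $\phi_k$ may have no minimizer, but the stopping rule can still be met if $\theta$ is bounded below. Indeed, for $Y\in T$, Fenchel's inequality gives $\phi_k\ge v-r_k\Psi_{\theta^*}(Y)>-\infty$. So the minimizer $u_\delta$ of $\phi_k+\delta\|\cdot\|^2$ satisfies $\delta\|u_\delta\|^2\to0$ as $\delta\to0^+$, and $\nabla\phi_k(u_\delta)=-2\delta u_\delta$.

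Neither (R) nor the tolerance in (a) can be weakened, even under the assumptions of Auslender and Ramírez.

**Theorem 4.2** *Let $\theta\in F_1$ and $\beta_k=1$. In each of the following statements, the problem has $n=2$, $m=3$, a linear objective and a unique solution, and it satisfies $(A_2)$.*

- *(i) If (R) fails, there are a problem with $C^\infty$ data and a sequence $r_k\to0^+$ for which the multipliers $Y_k$ of exact minimizers of $\phi_k$ do not converge.*
- *(ii) Let (R) hold, and let $r_k,\epsilon_k\to0^+$ with $\{\epsilon_k/r_k\}$ unbounded. There are a problem and, along a subsequence, points satisfying (3.1) and $\|\eta_k\|\le\epsilon_k$ whose multipliers do not converge.*

*Proof* Take $\tau>-\omega$ with $\rho(\tau)>\rho(\tau+1)$, and put $M=\rho(\tau)+\rho(\tau+1)$. Suppose that $w_k,q_k>0$ satisfy the first two conditions of Lemma 2.1, and that

$$q_kw_k\ge32\,r_k .\tag{4.5}$$

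Apply the lemma twice with $a_k=0$, first with $b_k=(-1)^kr_k$ and then with $b_k=0$. Restricting the two functions to $s=0$, we obtain convex functions $\psi_1,\psi_2\ge0$ of $w$. They vanish exactly on $\mathbb R_-$ and satisfy

$$\psi_1'(w_k)=\psi_2'(w_k)=q_k,\qquad\psi_1(w_k)-\psi_2(w_k)=(-1)^kr_k .$$

Consider the problem with

$$f(s,w)=-Ms,\qquad G(s,w)=\operatorname{diag}\big(s+\psi_1(w),\ s+\psi_2(w),\ -w\big).$$

It satisfies $(A_2)$, and its only solution is the origin.

Let $x_k=(s_k,w_k)$ with $s_k=-r_k\tau-\max_i\psi_i(w_k)$, so that $x_k\to0$. The first two diagonal entries of $B_k$ are $(\tau,\tau+1)$ for even $k$ and $(\tau+1,\tau)$ for odd $k$. Hence the first entry of $Y_k$ alternates between $\rho(\tau)$ and $\rho(\tau+1)$. Moreover

$$\eta_k=\big(0,\ Mq_k-\rho(w_k/r_k)\big).$$

It remains to choose the parameters.

(i) There are $c>0$ and $t_k\to+\infty$ with $t_k\rho(t_k)\ge c$. In particular $\rho>0$, so we may choose $\tau$ as above with $M\le c/32$. Put

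$$w_k=8^{-k},\qquad q_k=\rho(t_k)/M,\qquad r_k=w_k/t_k,$$

after thinning $\{t_k\}$ so that $q_{k+1}\le q_k/8$ and $q_k\le w_k^k$. Then $q_kw_k=r_kt_k\rho(t_k)/M\ge32r_k$, the data are $C^\infty$, and $\eta_k=0$.

(ii) Along a subsequence with $\epsilon_k/r_k\to+\infty$, put $w_k=64Mr_k/\epsilon_k$ and $q_k=\epsilon_k/(2M)$. Both tend to $0$, and (4.5) holds. Extract further and renumber, so that Lemma 2.1 applies. By (R), $\rho(w_k/r_k)=\rho(64M/\epsilon_k)=o(\epsilon_k)$. Thus $\|\eta_k\|\le\epsilon_k$ for large $k$. □

**Corollary 4.1** *Let $\theta\in F_1$ and $\beta_k=1$. The multipliers of exact minimizers converge for every problem satisfying $(A_1)$ and $(A_2)$, and for every sequence $r_k\to0^+$, if and only if (R) holds.*

*Proof* Slater's condition and the finiteness of $v$ give $T\neq\emptyset$. Apply Theorems 4.1(a) and 4.2(i). □

## 5 Penalty methods with two parameters

In this section we assume that

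$$\theta\in F_2,\qquad\theta'>0,\qquad\theta(t)-t\ \text{ is bounded below}.\tag{5.1}$$

Both standard examples, $\log(1+e^t)$ and $(t+\sqrt{t^2+4})/2$, satisfy (5.1). Fix a sequence $\epsilon_k\to0^+$. The algorithm is that of Auslender and Ramírez (2006, section 5), with tolerances proportional to $\alpha_k=\beta_kr_k$.

1. Start with $r_0=\beta_0=1$.
2. At iteration $k$, find $x_k$ such that $\|\eta_k\|(1+\|x_k\|)\le\epsilon_k\alpha_k$.
3. Put $r_{k+1}=r_k/2$. Put $\beta_{k+1}=\beta_k$ if $x_k\in C$, and $\beta_{k+1}=2\beta_k$ otherwise. Return to step 2.

Thus $\alpha_k$ is halved after a feasible iterate and unchanged after an infeasible one. It is bounded by $1$, but it need not tend to $0$.

Step 2 can be carried out whenever $\hat S$ is nonempty and compact and $f_\infty\ge0$, the latter being assumption $(A_3)$ of the same paper. Indeed, (5.1) shows that $\phi_k-f-\beta_kp$ is bounded below. Since $f_\infty$ and $p_\infty$ are nonnegative, a recession direction of $f+\beta_kp$ is a recession direction of both $f$ and $p$, and hence of $\hat S$. So $\phi_k$ is coercive.

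By (5.1), $\theta^*$ is finite, and hence continuous, on $[0,1]$. Therefore $\Theta:=\Psi_{\theta^*}$ is continuous and strictly convex on $\mathcal B=\{W:\ 0\preceq W\preceq I\}$. Since $W_k=\nabla\Psi_\theta(-B_k)$, we have $-B_k\in\partial\Theta(W_k)$, that is,

$$\Theta(W_k)\le\Theta(D)+B_k\cdot(D-W_k)\qquad\forall D\in\mathcal B.\tag{5.2}$$

We also use the compact convex set

$$K=\{W\in\mathcal B:\ W\cdot G(x)\ge p^*\ \text{ for all }x\}.$$

Note that $W\cdot G(x)\le p(x)$ for every $W\in\mathcal B$.

**Theorem 5.1** *Assume (5.1), let $\hat S$ be nonempty and compact, and let $\{x_k\}$ be generated by the algorithm. Then $\{x_k\}$ is bounded, its limit points lie in $\hat S$, and the whole sequence $W_k=Y_k/\beta_k$ converges to a matrix $\bar W$. Exactly one of the following cases occurs.*

- *(a) All iterates are eventually feasible, and $\beta_k$ is eventually equal to a constant $\beta$. Then $Y_k\to\beta\bar W\in T$ and $f(x_k)-v=O(2^{-k})$.*
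- *(b) $C\neq\emptyset$ and $\beta_k\to+\infty$. Then $\bar W\ne0$ and $\min_x\bar W\cdot G(x)=0$, so Slater's condition fails. Moreover, $\operatorname{Im}D\subseteq\operatorname{Im}\bar W$ for every $D\succeq0$ such that $D\cdot G(x)\ge0$ for all $x$.*
- *(c) $C=\emptyset$. Then $\min_x\bar W\cdot G(x)=p^*>0$.*

*In cases (b) and (c), $\bar W$ is the unique minimizer of $\Theta$ on $K$. Under Slater's condition only case (a) can occur.*

*Proof* The cases are exclusive and exhaustive by step 3 of the algorithm. Fix $z\in\hat S$.

*Step 1: case (a).* For large $k$ we have $B_k\succeq0$ and $\alpha_k=\beta r_k$. Since $t\rho(t)$ is bounded on $\mathbb R_+$, it follows that $Y_k\cdot G(x_k)=O(r_k)$. Then (4.1) gives

$$v\le f(x_k)\le v+O(r_k).$$

The level sets of $f$ on $C$ are bounded, because $S$ is nonempty and compact. So $\{x_k\}$ is bounded, with limit points in $S$.

Passing to the limit in (4.1), with an arbitrary point in place of $z$, shows that the limit points of $\{W_k\}$ lie in the convex set $K_\beta=\{W\in\mathcal B:\ \beta W\in T\}$. For $D\in K_\beta$, (4.2) gives $B_k\cdot(D-W_k)\le o(1)$. By (5.2), every limit point of $\{W_k\}$ minimizes $\Theta$ on $K_\beta$. This minimizer is unique, so $\{W_k\}$ converges.

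From now on $\beta_k\to+\infty$. Hypothesis $(H_2)$ and rule (3.1) hold. By Theorem 3.1, $\{x_k\}$ is bounded, its limit points lie in $\hat S$, and $f(x_k)\to\hat v$.

*Step 2: limit points of $\{W_k\}$ lie in $K$.* If $u_k\to u$ in $\mathbb R$, then $u_k\theta'(u_k/r_k)\to u^+$. Hence

$$W_k\cdot G(x_k)=\sum_i\lambda_i(G(x_k))\,\theta'\big(\lambda_i(G(x_k))/r_k\big)\to p^* .$$

Write (4.1) with an arbitrary $x$ in place of $z$, and divide by $\beta_k$. This gives $W_k\cdot G(x)\ge p^*-o(1)$, which proves the claim. In particular $K\ne\emptyset$. We denote by $\bar W$ the unique minimizer of $\Theta$ on $K$.

*Step 3: convergence when only finitely many iterates are feasible.* In this case $\alpha_k$ is eventually equal to a constant $\alpha>0$. For $D\in K$ we have

$$W_k\cdot G(z)\le p^*\le D\cdot G(x_k).$$

Combining this with (4.1), we obtain

$$\alpha\,B_k\cdot(D-W_k)\le\hat v-f(x_k)+\langle\eta_k,x_k-z\rangle\to0 .\tag{5.3}$$

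By (5.2) and Step 2, $W_k\to\bar W$.

*Step 4: convergence when infinitely many iterates are feasible.* Here $p^*=0$. Let $j$ run over the indices of feasible iterates. Then $B_j\succeq0$, so that $B_j\cdot W_j\ge0$. Also $B_j\cdot\bar W\le0$, because $\bar W\in K$. Thus (5.2) gives

$$\Theta(W_j)+B_j\cdot W_j\le\Theta(\bar W).$$

By Step 2 and the continuity of $\Theta$,

$$W_j\to\bar W\qquad\text{and}\qquad B_j\cdot W_j\to0 .\tag{5.4}$$

Now let $k$ be the index of an infeasible iterate, and let $j=j(k)<k$ be the last feasible index before it. Then $j(k)\to\infty$, and the updating rule gives $\alpha_k=\alpha_j/2$. Apply (4.1) at index $j$ with the test point $x_k$. Using $f(x_j)\ge v$, (5.4) and the boundedness of the iterates, we get

$$L(x_k,Y_j)\ge f(x_j)-\alpha_jB_j\cdot W_j-o(\alpha_j)\ge v-o(\alpha_k).$$

At index $k$, with the test point $z$, (4.1) gives $L(x_k,Y_k)\le v+o(\alpha_k)$. Subtracting and dividing by $\alpha_k$, we find

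$$B_k\cdot(\mu_kW_j-W_k)\le o(1),\qquad\text{where }\mu_k=\beta_j/\beta_k\in\,]0,1].$$

Since $B_k\cdot\bar W\le0$, the matrices $D_k=\mu_kW_j+(1-\mu_k)\bar W\in\mathcal B$ satisfy $B_k\cdot(D_k-W_k)\le o(1)$. By (5.4), $D_k\to\bar W$. So (5.2) yields $\limsup\Theta(W_k)\le\Theta(\bar W)$. By Step 2, $W_k\to\bar W$ along the infeasible indices as well.

*Step 5: properties of $\bar W$.* Since $\bar W\in K$ and $\bar W\cdot G(z)\le p^*$, we have $\min_x\bar W\cdot G(x)=p^*$. If $C=\emptyset$, then $p^*=p(z)>0$, which settles (c).

Suppose that $C\ne\emptyset$. At each of the infinitely many infeasible iterates, $\lambda_1(W_k)\ge\theta'(0)>0$. Hence $\bar W\ne0$. A Slater point $x^0$ would give $\bar W\cdot G(x^0)<0$, so there is none.

It remains to prove the inclusion of images. We claim that the $t_i^k$ are bounded below along some subsequence. If infinitely many iterates are feasible, take those. Otherwise, (5.3) with $D=0\in K$ gives $\sum_it_i^k\rho(t_i^k)\ge-o(1)$. The claim follows, because $t\rho(t)$ is bounded above and tends to $-\infty$ at $-\infty$.

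Extract further so that $e_i^k\to e_i$ and $t_i^k\to t_i\in\,]-\infty,+\infty]$. As $\rho>0$, the kernel of $\bar W$ is spanned by those $e_i$ for which $t_i=+\infty$. For $D$ as in (b),

$$\sum_it_i^k\,(e_i^k)^tDe_i^k=B_k\cdot D\le0 .$$

This forces $De_i=0$ whenever $t_i=+\infty$. Thus $\operatorname{Ker}\bar W\subseteq\operatorname{Ker}D$, that is, $\operatorname{Im}D\subseteq\operatorname{Im}\bar W$. □

*Remark 5.1* In case (b), every feasible point satisfies $G(x)\bar W=0$. So the limit exposes a proper face of the negative semidefinite cone that contains $G(C)$, and no other certificate $D$ exposes a smaller one.

*Remark 5.2* The factor $2$ in the update of $\beta_k$ is the largest admissible one. Suppose that it is replaced by $\gamma>2$, and apply Proposition 3.1 with $r_k=2^{-k}$ and $\beta_k=\gamma^k$. At a feasible point of the resulting problem we have $\nabla\psi=0$, so that $\partial\phi_k/\partial w<0$. Hence no exact minimizer is feasible, and the algorithm with exact minimization does generate these parameters. It can therefore have a limit point that is not optimal.
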